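# Five Scores, Three Derivatives – How Far Closed-Form LapSum Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

LapSum builds soft top-k selection and sorting on a closed-form solution $b$ of $\sum_{i=1}^n F(b-r_i)=k$. Its kernel $F$ is the Laplace distribution function, which is $C^1$ but not $C^2$. We find all continuous, piecewise analytic distribution functions with connected support that can take its place. A closed form may have any length and may use arithmetic, radicals, exponentials, logarithms, indefinite integrals and case distinctions. For each $n\ge5$, the solution has a closed form in $(r,k)$ exactly when the equation is piecewise of degree at most four in $b$, or in a single exponential $e^{\lambda b}$. Consequently, no such operator is $C^4$. Both numbers are sharp: an analytic kernel works for four scores, and an explicit kernel gives $C^3$ operators in $O(n\log n)$ operations. Strictly increasing $C^4$ kernels of this class are also excluded when the budget is fixed and $12\le k\le n-12$. This covers soft sorting for $n\ge25$.

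## 1 Introduction

Gradient methods cannot learn through a hard selection of the largest scores, so selection and sorting layers are replaced by soft ones. Struski et al. (2025) derive a family of such layers from one scalar equation, in which a sum of shifted distribution functions is set equal to a budget $k$. Their theory allows any even positive density. They choose the Laplace density because the equation then becomes piecewise quadratic in $e^b$.

This choice has a cost. The Laplace density has a corner, so second derivatives jump when a score crosses the threshold. Such jumps matter when a loss is differentiated more than once. Smooth kernels, such as the logistic one, are handled by iterative solvers. One may ask whether a better kernel, or a longer formula, would give both smoothness and a closed form.

We answer this question with an Abel–Ruffini theorem for soft selection. The difficulty is that the kernel is unknown. It need not be algebraic or elementary, so there is no polynomial whose Galois group could be computed.

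For the piecewise analytic kernels defined in Section 3.1, we

- classify those whose threshold or top-k operator has a closed form in $(r,k)$ for some $n\ge5$, and show that five cannot be lowered (Theorem 3.3),
- prove that these operators are never $C^4$ (Theorem 3.5), and exclude strictly increasing $C^4$ kernels for each fixed budget $12\le k\le n-12$ (Theorem 3.6),
- construct a kernel that attains $C^3$ at the asymptotic cost of LapSum, and show that, up to scale, it is the only symmetric kernel in the classification with one knot and two continuous derivatives (Theorem 5.1).

## 2 Related Work

The closest work is **LapSum** (Struski et al., 2025). Fast LapSum (Antczak et al., 2026) accelerates its solver and remains tied to the Laplace kernel. DFTopK (Zhu et al., 2025) gets an explicit threshold by giving up the exact budget. Entropic regularization (Xie et al., 2020) leads to the logistic kernel.

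Several methods combine **smoothness and root formulas**. Sander et al. (2023) use $p$-norm regularizers, and Paulus et al. (2026) collect relaxations with selectable smoothness. For normalizing flows, Hong and Chun (2023) invert cubic splines and note that root formulas reach quartic splines, which are $C^3$. The idea behind our positive result is therefore familiar. Our main contribution is the converse, that nothing else works. To our knowledge, no such classification was known.

**Solvability in finite terms** has a long history. Ritt (1925) described the elementary functions with elementary inverses. Esterov (2019) found the threshold four for solving generic sparse polynomial systems by radicals. Allemand et al. (2026) treat particular transcendental equations by monodromy.

We borrow several **classical tools**. The commutator test is due to Arnold (see Alekseev, 2004) and Khovanskii (2014). Obtaining large monodromy from distinct critical values goes back to Hilbert (see Serre, 1992). Our dimension count follows the idea of Terracini's lemma, and Appendix B uses the method of Ax (1971) and Rosenlicht (1969, 1976).

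## 3 Closed forms for sums of distribution functions

### 3.1 Kernels and closed forms

A *kernel* is a continuous distribution function $F$ that is strictly increasing on $I=\{0<F<1\}$ and whose points of non-analyticity, called *knots*, form a locally finite set. A *piece* is the restriction of $F$ to a component of $I$ minus the knots. We write $f=F'$ and absorb the scale parameter into $F$.

For $r\in\mathbb R^n$ and $k\in(0,n)$, define the threshold $b=b(r,k)$ and the soft top-k vector $p=p(r,k)$ by
$$
\sum_{i=1}^nF(b-r_i)=k,\qquad p_i=F(b-r_i). \tag{1}
$$
As in LapSum, $k$ is a real input. If $I\neq\mathbb R$ we exclude integer $k$, so that $b$ is unique. The soft sorted vector has entries $b(r,l+\frac12)$ for $l=0,\dots,n-1$, and the soft rank of $r_j$ is $\sum_{i\ne j}F(r_j-r_i)$.

**Definition 3.1.** A *tower of length $\ell$* is a chain of fields of meromorphic germs
$$\mathbb C(x_1,\dots,x_N)=K_0\subset\dots\subset K_\ell,\qquad K_j=K_{j-1}(z_j),$$
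in which, for each $j$, either $dz_j$ or $dz_j/z_j$ has all its coefficients in $K_{j-1}$. A function *has a closed form* if, at every point of a dense open set, it is analytic and its germ lies in a tower.

These are the functions locally representable by quadratures. Exponentials, logarithms, radicals and primitives are all tower steps. The tower may vary from point to point, so case distinctions are free.

### 3.2 The classification

**Definition 3.2.** A kernel is *quartic* if all its pieces lie in one and the same space of the form
$$
\operatorname{span}\{1,t,t^2,t^3,t^4\}\quad\text{or}\quad\operatorname{span}\{e^{j\lambda t}:\ -a\le j\le4-a\},
$$
where $\lambda\in\mathbb C\setminus\{0\}$ and $a\in\{0,\dots,4\}$.

**Theorem 3.3.** *Let $F$ be a kernel and fix $n\ge5$. The following are equivalent.*

1. *The threshold $b(r,k)$ has a closed form.*
2. *The top-k vector $p(r,k)$ has a closed form.*
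3. *The kernel $F$ is quartic.*

The proof is given in Section 4. Note that a formula for five scores implies a formula for any number of scores.

**Example 3.4.** The Laplace and uniform kernels are quartic. The logistic, Gaussian, Cauchy and Gumbel kernels are not. For the logistic kernel, (1) is an equation of degree $n$ in $e^b$, so it has a closed form for $n\le4$. Thus five cannot be lowered in Theorem 3.3 or in Theorem 3.5 below.

### 3.3 The smoothness limit

An *exponential polynomial* is a finite sum $\sum_\lambda P_\lambda(t)e^{\lambda t}$ with nonzero polynomial coefficients. The numbers $\lambda$ are its *frequencies*. No distribution function is an exponential polynomial on all of $\mathbb R$. Indeed, a bounded exponential polynomial is almost periodic, and a monotone almost periodic function is constant.

**Theorem 3.5.** *If the conditions of Theorem 3.3 hold, then none of $F$, $b$ and $p$ is of class $C^4$.*

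*Proof.* For each space in Definition 3.2 there is a monic polynomial $P$ of degree four such that $P(d/dt)$ maps the space into the constants. If $F\in C^4$, then $P(d/dt)F$ is continuous and constant between knots, hence constant. Then $F$ is an exponential polynomial on $\mathbb R$, which is impossible.

Suppose that $b$ or $p$ is $C^4$. Take any $t_1\in\mathbb R$. Choose $t_2,\dots,t_n$ inside pieces, with $f(t_i)>0$ and $k=\sum_iF(t_i)\notin\mathbb Z$. Near $r=-t$ we have $b=r_2+F^{-1}(p_2)$, so $b$ is $C^4$ there in either case. Now vary $r_1$ alone in
$$F(b-r_1)=k-\sum_{i\ge2}F(b-r_i).$$
The right side is $C^4$. A quartic kernel is locally Lipschitz. So if $\partial b/\partial r_1=1$, the left side would have derivative zero, while the right side would not. Hence $r_1\mapsto b-r_1$ is a local $C^4$ diffeomorphism, and $F$ is $C^4$ near $t_1$. As $t_1$ was arbitrary, this contradicts the first part. ∎

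### 3.4 Fixed budgets and soft sorting

A formula valid for a single budget could be easier to find than a formula in $k$. Away from extreme budgets, the limit on the kernel persists.

**Theorem 3.6.** *Let $F\in C^4(\mathbb R)$ be a strictly increasing kernel, and fix $k$ with $12\le k\le n-12$. Then neither $r\mapsto b(r,k)$ nor $r\mapsto p(r,k)$ has a closed form. In particular, soft sorting with this kernel has no closed form for $n\ge25$.*

The proof is in Appendix C.

## 4 Theory behind the classification

We show that a closed form forces each piece to satisfy a differential equation. The formula then also works for generic complex solutions of that equation. Unless the kernel is quartic, some sum of $n$ such solutions has an inverse whose branches are permuted in an unsolvable way.

**From top-k to the threshold.** Put $t_i=b-r_i$. Call $(r,k)$ *regular* if every $t_i$ lies inside a piece and $f(t_i)>0$. With $S=\sum_if(t_i)$ and $q_i=f(t_i)/S$, differentiating (1) gives
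$$
\frac{\partial b}{\partial k}=\frac1S,\qquad\frac{\partial b}{\partial r_j}=q_j,\qquad\frac{\partial p_i}{\partial r_j}=f(t_i)\,q_j\quad(j\ne i). \tag{2}
$$
Towers are closed under differentiation. At a regular point, a tower containing $p$ therefore contains all ratios $q_j/q_l$. Since $\sum q_j=1$, it contains $q$, and then all $f(t_i)$ and $S$. One more step adjoins $b$. This argument also works with $k$ fixed.

So conditions 1 and 2 of Theorem 3.3 each imply:

> **(H)** The germ of $b$ lies in a tower at a dense set of regular points.

### 4.1 A test for closed forms

All paths are piecewise smooth. A $0$-fold commutator is a loop. A $j$-fold commutator is $\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}$, where $\gamma_1,\gamma_2$ are $(j-1)$-fold commutators with the same base point. We include a proof of the following classical fact because we need the dependence on $\ell$.

**Lemma 4.1.** *If a holomorphic germ lies in a tower of length $\ell$ and continues analytically along an $\ell$-fold commutator in $\mathbb C^N$, then it returns to itself.*

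*Proof.* There is a countable union $\Sigma$ of local complex hypersurfaces such that $z_1,\dots,z_\ell$ continue along every path avoiding $\Sigma$. To see this inductively, note that the continuations of $(z_1,\dots,z_{j-1})$ form a second countable Riemann domain. It suffices to add to $\Sigma$ the projections of the zeros of the denominators in $dz_j$, or in $dz_j/z_j$. A small generic translation moves all our loops off $\Sigma$.

Loops that fix every branch of $(z_1,\dots,z_{j-1})$ act on the branches of $z_j$ above a given one by adding constants, or by multiplying by constants. These actions commute. By induction, $j$-fold commutators fix every branch of $(z_1,\dots,z_j)$. ∎

Call a germ $G(x)$ *$\ell$-good* if it is invertible and its inverse lies in a tower of length at most $\ell$. An *$\ell$-witness* for $G$ is a non-closed path along which a branch of $G$ continues with $G'\ne0$, and whose image under $G$ is an $\ell$-fold commutator. Call $G$ *wild* if it has an $\ell$-witness for every $\ell$.

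**Observation 4.2.** No $\ell$-witness starts at an $\ell$-good germ, by Lemma 4.1. Witnesses survive invertible affine changes of $x$ and of $G$. They are also stable: if $\tilde G'$ is uniformly close enough to $G'$ on a chain of discs covering an $\ell$-witness, then $\tilde G$ has an $\ell$-witness with the same starting point. To obtain it, match the initial values by adding a constant and lift the same commutator.

### 4.2 Where witnesses come from

**Lemma 4.3.** *Let $Y$ be a connected Riemann surface spread over the $x$-sphere with finitely many branch points. Let $G$ map $Y$ properly onto a disc or the plane, with degree $M\ge2$ and finitely many critical values. Assume that*

- *the points of a generic fibre have distinct $x$-coordinates,*
- *the local monodromy at each critical value moves fewer than $M/2$ sheets, except possibly at one value, where it fixes at least one sheet.*

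*Then $G$ is wild, with witnesses avoiding any given finite subset of $Y$.*

*Proof.* The monodromy group is transitive and is generated by one local monodromy for each critical value. Suppose it is solvable, and pass to a primitive action on at least two blocks of sheets.

By a theorem of Galois, a finite primitive solvable group consists of affine maps of a vector space over a prime field (see Dixon and Mortimer, 1996). Each nonidentity element therefore moves at least half of the blocks. Hence all nonexceptional generators act trivially on blocks. The exceptional one fixes a block, contradicting transitivity.

So every derived subgroup is nontrivial. For each $\ell$, some $\ell$-fold commutator moves a sheet, and its lift is a witness. The loops can be chosen to avoid any finite set of values. ∎

The next lemma shows that independent shifts separate critical values.

**Lemma 4.4.** *Let $n\ge3$ and $c\in\mathbb C$. Let $F_1,\dots,F_n$ be analytic functions, possibly multivalued, with nonconstant derivatives $f_i$. For almost every $r\in\mathbb C^n$, the branches of $G_r(x)=\sum_iF_i(x-r_i)$ have these properties.*

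1. *Every critical point is nondegenerate and has value different from $c$.*
2. *If critical points $x$ and $x+\delta$, on branches $(F_i)$ and $(\tilde F_i)$, have the same value, then $\tilde f_i(t+\delta)\equiv f_i(t)$ for all $i$.*

*Proof.* It suffices to treat countably many branches defined on discs. Put $t_i=x-r_i$ and consider the hypersurface $\sum_if_i(t_i)=0$ in $(x,r)$-space. The part where some $f_i(t_i)f_i'(t_i)$ vanishes has dimension at most $n-1$, so we may discard its projection to $r$-space. The rest is smooth. Sard's theorem, applied to its projection, gives nondegeneracy for almost every $r$.

Locally, a critical point is now a holomorphic function $x(r)$. Its value $\kappa(r)$ satisfies $\partial\kappa/\partial r_i=-f_i(t_i)\ne0$. So $\kappa\ne c$ almost everywhere.

Suppose two such values agree on a set of positive measure, hence on a ball. Differentiating gives $f_i(t_i)=\tilde f_i(t_i+\delta(r))$. Since $\tilde f_i'\ne0$, the function $\delta$ depends locally on $t_i$ alone, for each $i$. But $t_1$ and $t_2$ vary independently on the hypersurface, because $n\ge3$ and $f_3'\ne0$. So $\delta$ is constant. ∎

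**Lemma 4.5.** *Let $n\ge3$, and let $F_1,\dots,F_n$ be holomorphic near $0$ with nonconstant derivatives. If $\sum_if_i$ has a zero of finite order at least four at $0$, then $G_r$ is wild for some arbitrarily small $r$. The witnesses can be taken in an arbitrarily small disc.*

*Proof.* The function $G_0$ maps a small neighbourhood of $0$ properly onto a disc, with degree $M\ge5$. By Rouché's theorem, the same holds for $G_r$ when $r$ is small. The domain stays connected, since all preimages of the centre remain near $0$.

Take $r$ as in Lemma 4.4. The nonconstant function $f_1$ is injective on some disc, so it has no sufficiently small nonzero period. Hence the critical values are distinct. Each local monodromy moves $2<M/2$ sheets, and Lemma 4.3 applies. ∎

### 4.3 Transferring a formula to other solutions

Suppose that the field generated over $\mathbb C$ by an analytic function $f$ and its derivatives has finite transcendence degree $d$. Let $Q(f,\dots,f^{(d)})=0$ be the irreducible relation of lowest order. The *phase space* of $f$ is the smooth irreducible $d$-dimensional variety
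$$X=\{y\in\mathbb C^{d+1}:\ Q(y)=0,\ \partial Q/\partial y_d\ne0\}.$$
The differential equation defines a regular vector field on $X$. For $y\in X$, let $f_y$ be the solution germ at $0$ with initial data $y$. The initial data of the translates of $f$ are Zariski dense in $X$.

We repeatedly use Chevalley's theorem: the image of a dominant morphism contains a nonempty Zariski open set. In an irreducible variety, such a set is dense in the usual topology.

**Proposition 4.6.** *Assume (H), and choose $n$ pieces, allowing repetitions. Their densities have phase spaces $X_1,\dots,X_n$. There are an integer $\ell$ and a nonempty Zariski open set $\Omega\subset\prod_iX_i$ such that the primitives of $\sum_if_{y_i}$ are $\ell$-good for every $y\in\Omega$.*

*Proof.* Choose a regular point, with $t_i$ in the $i$-th piece, at which $b$ lies in a tower $L=K_\ell$. By (2), $S$ and all $f(t_i)$ belong to $L$. The derivation $D=S\,\partial/\partial k$ satisfies
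$$Db=1,\qquad Dr_i=0,\qquad Dk=\sum_if(t_i).$$
So $L$ contains every $f^{(j)}(t_i)=D^jf(t_i)$. Since $L$ has finite transcendence degree, the phase spaces exist. The $t_i$ are independent variables, so the coordinate ring of $\prod_iX_i$ embeds in $L$.

Choose a smooth affine variety $W$ with function field $L$. After shrinking $W$, we may assume that $D$, $r$, $k$, $b$, the $z_j$ and the dominant map $W\to\prod_iX_i$ are regular. We may also assume that $S$, the nonzero $z_j$, and all denominators in the tower relations and in the expression for $b$ vanish nowhere. Let $\Omega$ be a nonempty Zariski open set contained in the image of $W$.

Given $y\in\Omega$, follow the integral curve of $D$ from a point above $y$, with time $x$. Along it, $r$ is constant, $b=x+\mathrm{const}$, and $k$ is an invertible primitive of $\sum_if_{y_i}$. Viewed as functions of $k$, the restrictions of the $z_j$ form a tower containing $b$. ∎

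### 4.4 Why five scores suffice

**Proposition 4.7.** *Assume (H) with $n\ge5$. Then every piece is an exponential polynomial.*

*Proof.* Suppose that the density $f$ of some piece is not an exponential polynomial. Apply Proposition 4.6 to $n$ copies of this piece. Its phase space $X$ has dimension $d\ge1$.

**Step 1: tangent spaces.** Let $T_y$ be the $d$-dimensional space of germs obtained by differentiating $f_y$ with respect to $y\in X$. It contains $f_y'$. Moving $y$ along the flow translates the germs in $T_y$.

The spaces $T_y$ do not lie in one finite-dimensional space. Such a space would contain all small translates of a germ of $f'$, hence all its derivatives. Then $f$ would satisfy a linear equation with constant coefficients.

Let $d_j$ be the largest dimension of a sum $T_{y_1}+\dots+T_{y_j}$. If $d_j=d_{j+1}$, a sum attaining $d_j$ would contain every $T_y$. Therefore
$$d=d_1<d_2<d_3<\cdots.$$

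**Step 2: $d_2\le3$.** For $e\le d_j$, consider the map $X^j\to\mathbb C^e$ that records the derivatives of orders $0,\dots,e-1$ of $\sum_if_{y_i}$ at $0$. It is dominant. Indeed, $e$ independent germs in $\sum_iT_{y_i}$ have a nonzero Wronskian at some small time. After flowing for that time, the map has rank $e$.

Suppose $d_2\ge4$. Then $d_{n-2}\ge d_3\ge5$, so the maps $X^2\to\mathbb C^4$ and $X^{n-2}\to\mathbb C^5$ are both dominant. They remain so when we require $f_{y_i}'(0)\ne0$. For generic $v\in\mathbb C^4$, the first image contains $v$, and the second contains $(-v,s)$ for all but finitely many $s$.

We can therefore choose $y\in X^n$ so that $\sum_if_{y_i}$ has a zero of order exactly four. Lemma 4.5 gives an $\ell$-witness for a sum of small translates. Perturb the initial data at its starting point into $\Omega$. This contradicts Observation 4.2.

**Step 3: reduction to a curve.** Either $d=1$, or $d=2$ and $d_2=3$. In the first case, put $h=f$.

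In the second case, any two of the planes $T_y$ meet nontrivially. Take two distinct ones, with intersection $\mathbb C\psi$ and sum $E$. Every $T_y$ that omits $\psi$ lies in $E$. By Step 1, some plane does not lie in $E$, so it meets $E$ exactly in $\mathbb C\psi$. The planes inside $E$ must meet this one. Thus every $T_y$ contains $\psi$.

Applying this along the flow shows that small translates of $\psi$ lie in both chosen planes, hence in $\mathbb C\psi$. So $\psi$ is a multiple of some $e^{\lambda t}$. Put $h=f'-\lambda f$, which is nonconstant. The map $(h,h'):X\to\mathbb C^2$ has rank at most one, since its differential kills the direction $\psi$.

In both cases, $\mathbb C(h,h')$ is the function field of a compact Riemann surface $C$. It carries the meromorphic form $\tau=dh/h'$. Expressing $h$ in any local primitive $t$ of $\tau$ gives a function $\tilde h(t)$. Call *admissible* the functions $\tilde h$ in the first case, and all solutions of $\tilde f'-\lambda\tilde f=\tilde h$ in the second.

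Initial data identify $X$ birationally with $C$ in the first case and with $C\times\mathbb C$ in the second. So the initial data of any $n$ admissible germs can be moved into $\Omega$ by small translations and, in the second case, by adding small multiples of $e^{\lambda t}$. Observation 4.2 gives:

> **(∗)** No primitive of a sum of $n$ admissible functions has an $\ell$-witness along which each summand continues.

**Step 4: a singularity.** Suppose that $\tau$ has no zeros and that $h$ has poles only at poles of $\tau$. Since $h$ is nonconstant, the divisor of $\tau$ then has negative degree. So $C$ is the sphere, and $\tau=dz$ or $\tau=dz/(\nu z)$ in a suitable coordinate. Accordingly, $h$ is a polynomial in $t$ or a Laurent polynomial in $e^{\nu t}$. This makes $f$ an exponential polynomial, contrary to assumption.

Hence there is a point of $C$ where $\tau$ is holomorphic, and where $\tau$ vanishes or $h$ has a pole. Choose a coordinate $u$ there with $t=u^m$. Then $h$ is a convergent Laurent series in $u$. The series $h(\zeta u)$, for $\zeta^m=1$, are distinct, because $h$ and $h'$ generate the function field.

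Integrating once in the second case, we get an admissible function $f^*$ of one of three types, with $A\ne0$:

- **(i)** $f^*(t)=At^\beta(1+o(1))$, with $\beta<0$ rational;
- **(ii)** $f^*(t)=A\log t+c_0+o(1)$, which occurs only in the second case;
- **(iii)** $f^*$ is holomorphic in $u=t^{1/m}$, with $m\ge2$ distinct branches.

The estimates hold as $t\to0$, uniformly for bounded $\arg t$. Appendix A shows that each type contradicts (∗). ∎

### 4.5 Proof of the classification

We need one more fact, proved in Appendix B.

**Lemma 4.8.** *An exponential polynomial with an $\ell$-good germ is a polynomial or a Laurent polynomial in a single exponential.*

*Proof of Theorem 3.3.* Let $F$ be quartic. On the dense open set where no $t_i$ is a knot, (1) is locally a nontrivial equation of degree at most four in $b$ or in $e^{\lambda b}$. Its coefficients are elementary functions of $(r,k)$. Solving it by radicals gives conditions 1 and 2.

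Conversely, assume (H). By Proposition 4.7, all pieces are exponential polynomials. For any $n$ pieces, put $G_r(x)=\sum_iF_i(x-r_i)$ with $r\in\mathbb C^n$. By Proposition 4.6, its germ at any prescribed point is $\ell$-good for generic $r$. By Observation 4.2, no $G_r$ is wild.

Generic shifts cancel no leading term belonging to a nonzero frequency. So Lemma 4.8, applied to $n$ copies of one piece, shows that this piece is a polynomial or a Laurent polynomial in one exponential. Now apply the lemma to $n-1$ copies of one piece and one copy of another. It follows that all pieces are of the same kind, and that any two nonzero frequencies have a rational ratio.

*Polynomial pieces.* Suppose a piece has degree $M\ge5$, and take $n$ copies of it. By Lemma 4.4, a generic $G_r$ has nondegenerate critical points with distinct values. By Lemma 4.3 it is wild, a contradiction.

*Exponential pieces.* Choose any $n$ pieces, and let $\lambda$ generate the additive group spanned by their frequencies. Then $G_r$ is a Laurent polynomial in $u=e^{\lambda x}$, with constant term $c$ independent of $r$. Let $[j_-,j_+]$ be the smallest interval containing $0$ and all exponents. Changing the sign of $\lambda$ if necessary, assume $j_+>0$. For generic $r$, the rational function $G_r(u)$ has degree $M=j_+-j_-$.

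Suppose $M\ge5$. Every common period $\delta$ of the densities satisfies $e^{\lambda\delta}=1$. By Lemma 4.4, the critical points with $u\ne0$ are therefore nondegenerate, and their values are distinct and different from $c$. The value at $u=0$ is $c$ or $\infty$. The exponents have greatest common divisor one, so $G_r-c$ is not a monomial. It has a nonzero root, and this root is simple.

Lemma 4.3 now applies in the variable $u$, with exceptional value $c$. Taking logarithms of the witnesses shows that $G_r(x)$ is wild. Hence $M\le4$.

Any five nonzero frequencies of $F$ would occur together in a choice of $n$ pieces, forcing $M\ge5$. So there are at most four in total. They all occur in one choice of pieces, and the bound $M\le4$ for that choice says that $F$ is quartic. ∎

## 5 A kernel that attains the limit

Define
$$
\mathrm{Lap}_2(t)=\begin{cases}\frac23e^{t}-\frac16e^{2t}&\text{for }t\le0,\\[2pt]1-\frac23e^{-t}+\frac16e^{-2t}&\text{for }t>0.\end{cases}
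$$
This is the distribution function of a sum of independent Laplace variables with scales $1$ and $\frac12$. Its density is even and positive, so the general theory of Struski et al. (2025) applies, including convergence to the hard operators.

**Theorem 5.1.** *With the kernel $\mathrm{Lap}_2$, soft top-k, ranking and sorting are $C^3$. They can be computed with $O(n\log n)$ comparisons and elementary operations in $O(n)$ memory. Up to scale, $\mathrm{Lap}_2$ is the only quartic $C^2$ kernel with one knot that satisfies $F(-t)=1-F(t)$.*

*Proof.* The density is
$$\tfrac23e^{-|t|}-\tfrac13e^{-2|t|}=\tfrac13-\tfrac13t^2+\tfrac13|t|^3+\cdots,$$
which is $C^2$. So the kernel is $C^3$, and so are the operators, by the implicit function theorem.

For the algorithm, we run the scans of LapSum at two rates. Sort the scores increasingly. For $m=1,2$, put $A_{m,n}=B_{m,1}=1$ and
$$A_{m,j}=1+e^{m(r_j-r_{j+1})}A_{m,j+1},\qquad B_{m,j+1}=1+e^{m(r_j-r_{j+1})}B_{m,j}.$$
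With $c_1=\frac23$ and $c_2=-\frac16$, for $x\in[r_j,r_{j+1}]$ we have
$$
\sum_i\mathrm{Lap}_2(x-r_i)=j+\sum_{m=1}^2c_m\left(A_{m,j+1}e^{m(x-r_{j+1})}-B_{m,j}e^{m(r_j-x)}\right). \tag{3}
$$
On the unbounded intervals, omit the $B$ terms for $j=0$ and the $A$ terms for $j=n$.

Evaluating (3) at the scores gives all ranks in $O(n)$ operations. Merging these values with $k$, or with the budgets $l+\frac12$, locates the required intervals. On each, (3) gives an equation of degree at most four in $e^x$. By monotonicity, exactly one of its solutions has $x$ in that interval.

For uniqueness, symmetry puts the knot at $0$, and $I=\mathbb R$. The left piece is real, nonconstant and tends to $0$ at $-\infty$. So its frequencies are positive multiples of a real $\lambda>0$. The right piece has the opposite frequencies, so Definition 3.2 leaves only $\lambda$ and $2\lambda$. After rescaling, $F(t)=ae^t+(\frac12-a)e^{2t}$ for $t\le0$. A symmetric $C^2$ kernel has $F''(0)=0$, which gives $a=\frac23$. ∎

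## 6 Conclusions

For five or more scores and a real budget, the piecewise analytic kernels with a closed-form threshold are exactly the quartic ones. Within this construction, LapSum can gain two derivatives at the same asymptotic cost, and no formula of any length can gain a third.

The lower bounds concern exact solutions of (1). They do not restrict numerical solvers, soft ranking, which needs no inverse, or other constructions such as dynamic programming (Vivier-Ardisson et al., 2026). For fixed budgets we prove only the smoothness bound, and the constant 12 is not optimized. We have not studied $\mathrm{Lap}_2$ experimentally.

## References

- Alekseev, V. B. *Abel's Theorem in Problems and Solutions.* Kluwer, 2004.
- Allemand, A., Kanel-Belov, A., and Zaytsev, R. Monodromy groups and the insolvability of transcendental equations in quadratures. *Arnold Math. J.* 12(1), 2026.
- Antczak, J., et al. Fast LapSum: exact differentiable top-k at million scale. arXiv:2608.06912, 2026.
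- Ax, J. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Dixon, J. D. and Mortimer, B. *Permutation Groups.* Springer, 1996.
- Esterov, A. Galois theory for general systems of polynomial equations. *Compositio Math.* 155, 2019.
- Hong, S. and Chun, S. Y. Neural diffeomorphic non-uniform B-spline flows. *AAAI*, 2023.
- Khovanskii, A. *Topological Galois Theory.* Springer, 2014.
- Paulus, A., et al. SoftJAX & SoftTorch: empowering automatic differentiation libraries with informative gradients. arXiv:2603.08824, 2026.
- Ritt, J. F. Elementary functions and their inverses. *Trans. AMS* 27, 1925.
- Rosenlicht, M. On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS* 36, 1969.
- Rosenlicht, M. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
- Sander, M. E., et al. Fast, differentiable and sparse top-k: a convex analysis perspective. *ICML*, 2023.
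- Serre, J.-P. *Topics in Galois Theory.* Jones and Bartlett, 1992.
- Struski, Ł., Bednarczyk, M. B., Podolak, I. T., and Tabor, J. LapSum – one method to differentiate them all: ranking, sorting and top-k selection. *ICML*, 2025.
- Vivier-Ardisson, G., et al. Differentiable knapsack and top-k operators via dynamic programming. arXiv:2601.21775, 2026.
- Xie, Y., et al. Differentiable top-k operator with optimal transport. arXiv:2002.06504, 2020.
- Zhu et al. Differentiable fast top-k selection for large-scale recommendation. arXiv:2510.11472, 2025.

## A Singularities produce witnesses

We finish the proof of Proposition 4.7. In each case, a few translates of $f^*$ are placed close together. The remaining summands are fixed admissible functions holomorphic at $0$, with sum $g$.

### A.1 A bounded branch point

Let $f^*$ have type (iii). Its primitive with respect to $t$ is a holomorphic function $F^*(u)$. Take distinct $\theta_1,\theta_2,\theta_3$, a small $\rho>0$, and $r_i=\rho\theta_i$. Consider
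$$G=F^*(u_1)+F^*(u_2)+F^*(u_3)+\int_0^xg,\qquad u_i^m=x-r_i.$$
This function lives on a connected $m^3$-sheeted cover of a disc. Admissible functions are nonconstant, so we can choose $g$ with $\sigma=3f^*(0)+g(0)\ne0$.

Put $x=\rho\xi$, and fix a large disc in the $\xi$-plane. As $\rho\to0$, we have $dG/dx\to\sigma$ uniformly on the cover of this disc. Hence $G/\rho\to\sigma\xi$, up to a constant. For small $\rho$, the function $G$ thus restricts to a proper map of degree $m^3$ onto a disc. Its domain is connected: a connected part of the cover inside it contains a whole fibre, and every component meets that fibre.

Since $dG/dx$ is holomorphic and nonzero on the cover, the critical points are exactly the points above the $r_i$. Each has ramification index $m$. Values above different $r_i$ are distinct for small $\rho$. Two values above $r_1$ differ by
$$[F^*(\zeta u_2)-F^*(u_2)]+[F^*(\zeta'u_3)-F^*(u_3)],\qquad u_j^m=r_1-r_j,$$
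where $\zeta,\zeta'$ are $m$-th roots of unity, not both $1$. This is a nonzero function of $(u_2,u_3)$, and the same holds above $r_2$ and $r_3$. A small change of $r$ therefore makes all critical values distinct. Each local monodromy then moves $m<m^3/2$ sheets.

It remains to check that a generic fibre has distinct $x$-coordinates. Otherwise $G$ is invariant under a nontrivial deck transformation $(\zeta_1,\zeta_2,\zeta_3)$, say with $\zeta_1\ne1$. Then $F^*(\zeta_1u_1)-F^*(u_1)$ is unchanged by multiplying $u_1$ alone by any $m$-th root of unity. It equals its average over these rotations, which is zero. This contradicts the distinctness of the branches.

By Lemma 4.3, $G$ is wild, contradicting (∗).

### A.2 An unbounded singularity

Let $f^*$ have type (i) or (ii), and put
$$G'(x)=\sum_{i=1}^5f^*(x-\rho\theta_i)+g(x).$$
For type (i), as $\rho\to0$,
$$A^{-1}\rho^{-\beta}G'(\rho\xi)\longrightarrow H'(\xi)=\sum_{i=1}^5(\xi-\theta_i)^\beta.$$
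For type (ii), add $(c-5A\log\rho)e^{\lambda x}$ to the first summand, which keeps it admissible. Since $\rho\log\rho\to0$,
$$A^{-1}G'(\rho\xi)\longrightarrow H'(\xi)=\sum_{i=1}^5\log(\xi-\theta_i)+c',$$
where $c'$ can be prescribed by the choice of $c$.

Both limits are uniform near any path avoiding the $\theta_i$, for any choice of branches. By Observation 4.2, it suffices to make $H$ wild.

**Logarithms.** Take the $\theta_i$ to be the roots of $\xi^5+1$. For $\beta=-1$ we get $H'=5\xi^4/(1+\xi^5)$. For type (ii), a suitable $c'$ gives $H'=\log(1+\xi^5)$ near $0$. In both cases, Lemma 4.5 makes $H$ wild after a small change of $\theta$.

**Powers.** Otherwise, write $\mu=\beta+1=a/m$ in lowest terms, with $m\ge1$, $a<m$ and $a\ne0$. Up to a constant factor,
$$H=\sum_{i=1}^5u_i^a,\qquad u_i^m=\xi-\theta_i.$$
For distinct $\theta_i$, this is a meromorphic function on a connected compact surface. Removing its poles gives a proper map onto the plane, of some degree $M$. A generic fibre has distinct $\xi$-coordinates, by the averaging argument of A.1.

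First, $H$ has a simple zero for a nonempty open set of $\theta$. To see this, consider a branch of the hypersurface $\sum t_i^\mu=0$ with all $t_i\ne0$. If $\sum t_i^{\mu-1}$ vanished on it, the two gradients would be proportional. All $t_i$ would then be equal, which is impossible on a hypersurface. So there is a point $t$ where only the first sum vanishes, and we take $\theta$ near $-t$.

Choose $\theta$ generic in this open set, and count the sheets moved at a finite nonzero value of $H$.

- Points above $\xi=\infty$ contribute nothing, because their values are $0$ or $\infty$.
- Points with $\xi$ finite and different from all $\theta_i$ contribute at most two sheets, by Lemma 4.4. Here we use that two branches of $t^{\mu-1}$ are translates of each other only if the shift is zero and the branches coincide.
- Points above $\theta_i$ are poles if $a<0$ and are unramified if $a=1$. If $a\ge2$, they have index $a$. For each $i$, their values $\sum_{j\ne i}u_j^a$ are generically distinct. So they contribute at most $5a$ sheets in total.

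If $a<0$, there are at least five poles, so $2<M/2$.

If $a>0$, there are $m^4$ points above infinity. At each, the coefficient of $\xi^\mu$ in $H$ is $1+\zeta_2+\dots+\zeta_5$, and the $\zeta_i$ run independently over the $m$-th roots of unity. At most $m^3$ of these sums vanish. The remaining points are poles of order $a$, so $M\ge a(m^4-m^3)$. For $a=1$ this gives $M\ge8$. For $a\ge2$ we have $m\ge3$, and so $M\ge54a>2(2+5a)$.

In every case Lemma 4.3 applies, with exceptional value $0$. Thus $H$ is wild, contradicting (∗). ∎

## B Exponential polynomials

We use the following result (Rosenlicht, 1976, Proposition 4).

> Let $K\subset L$ be fields of characteristic zero, and let $e_1,\dots,e_m\in K$ be linearly independent over $\mathbb Q$. If $u_l\in L^*$ and $v\in L$ satisfy $\sum_le_l\,du_l/u_l+dv=0$ in the module of differentials $\Omega_{L/K}$, then $v$ and all $u_l$ are algebraic over $K$.

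*Proof of Lemma 4.8.* Let $k=G(x)=\sum_\lambda P_\lambda(x)e^{\lambda x}$, and assume $G$ is not a polynomial. Let $\lambda_1,\dots,\lambda_s$ be a $\mathbb Z$-basis of the group spanned by its frequencies, and put $w_i=e^{\lambda_ix}$. Extend the tower over $K_0=\mathbb C(k)$ that contains $x$, so that its top field $L$ contains the $w_i$. Write $\partial=d/dk$ and
$$\omega_i=\frac{dw_i}{w_i}-\lambda_i\,dx.$$
These forms annihilate $\partial$. They are independent in $\Omega_{L/\mathbb C}$, since $x,w_1,\dots,w_s$ are algebraically independent.

Let $j$ be least such that some nontrivial combination $\omega=\sum c_i\omega_i$, with $c_i\in\mathbb C$, vanishes in $\Omega_{L/K_j}$. We have $j\ge1$, since no nonzero multiple of $dk$ annihilates $\partial$.

In $\Omega_{L/K_{j-1}}$ we then have $0\ne\omega=R\eta$ with $R\in L$. Here $\eta$ is $dz_j$ or $dz_j/z_j$, according to the type of the tower step. The Lie derivative $a\,dv\mapsto(\partial a)\,dv+a\,d(\partial v)$ acts on this module and kills both $\omega$ and $\eta$. So $\partial R=0$ and $R\in\mathbb C$.

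Let $K$ be the algebraic closure of $K_{j-1}$ in $L$. We claim that $K$ contains $x$ or a nontrivial Laurent monomial in the $w_i$. In the relation $\omega-R\eta=0$, write the coefficients of the logarithmic differentials as integer combinations of $\mathbb Q$-independent numbers, and apply Rosenlicht's result.

- If $\eta=dz_j$, we get a nontrivial monomial in the $w_i$.
- If $\eta=dz_j/z_j$ and $\sum c_i\lambda_i\ne0$, we get $x\in K$.
- If $\eta=dz_j/z_j$ and $\sum c_i\lambda_i=0$, the $c_i$ span a $\mathbb Q$-space of dimension at least two. So $K$ contains two monomials in $w$ and $z_j$ with independent $w$-exponents, and we eliminate $z_j$.

This proves the claim. It follows that $\partial x\in K$, so $K$ is closed under $d/dx=(\partial x)^{-1}\partial$.

Since $G=k\in K$, the span of the derivatives of $G$ lies in $K$. This span contains $x^ie^{\lambda x}$ for every frequency $\lambda$ and every $i\le\deg P_\lambda$. Thus all $w_i$ lie in $K$.

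If some $P_\lambda$ is nonconstant, then also $x\in K$, and $\omega_1$ vanishes in $\Omega_{L/K_{j-1}}$. If $s\ge2$, then $\lambda_2\omega_1-\lambda_1\omega_2$ vanishes there. Both contradict the choice of $j$. ∎

## C Fixed budgets

*Proof of Theorem 3.6.* Suppose that $b(\cdot,k)$ or $p(\cdot,k)$ has a closed form. By the argument after (2), $b(\cdot,k)$ lies in a tower over $\mathbb C(r)$ at a dense set of regular points.

**Choice of a point.** Let $N\le\infty$ be the dimension of the span of $f,f',f'',\dots$, viewed as functions on the complement of the knots. If $N$ is finite, there is a monic polynomial $P$ of degree $N$ such that $c=P(d/dt)F$ is constant on each piece.

If $N\le5$ and $c$ is constant on $\mathbb R$, the pieces of $F\in C^4$ join into a single exponential polynomial, which is impossible. If $N\le4$, then $c$ is continuous and hence constant. So either $N\ge6$, or $N=5$ and $c$ jumps at some knot.

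Choose $t_1,\dots,t_n$ inside pieces, with $f(t_i)>0$ and $\sum_iF(t_i)=k$, so that:

- **(a)** the vectors $(f,\dots,f^{(4)})(t_i)$ span $\mathbb C^5$ for $1\le i\le6$, and also for $7\le i\le11$;
- **(b)** if $N\ge6$, the vectors $(f,\dots,f^{(5)})(t_i)$ with $i\le6$ span $\mathbb C^6$;
- **(c)** if $N=5$, then $\sum_ic(t_i)\ne P(0)k$.

The first eleven points exist by the definition of $N$. For any $t_{12}$, the remaining budget lies in $(0,n-12)$, so the other points can supply it. For (c), start with $t_{12}$ at a jump of $c$. Move it slightly to either side, adjusting $t_n$ to keep the budget. The two sums in (c) differ, so one side works.

These conditions are open. We may therefore assume that $b$ lies in a tower $L$ at such a point.

**Transfer.** For distinct $i,j,l$, the derivation $\partial_{r_i}-(q_i/q_l)\partial_{r_l}$ of $L$ kills $b$ and $t_j$, and sends $t_i$ to $-1$. Applying it to $q_i/q_j$ shows that $f'(t_i)/f(t_i)\in L$. So we can extend the tower to contain all $f(t_i)$ and $F(t_i)$. The same derivations then supply all higher derivatives.

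Let $X_i$ now be the phase space of $F$ itself near $t_i$, with solutions $F_y$. After a further small move, the initial data at $t_i$ lie in $X_i$. Let $Z\subset\prod_iX_i$ be the Zariski closure of the initial data obtained as $t$ varies locally with $\sum_iF(t_i)=k$. It is irreducible, being the closure of an analytic image of a connected manifold. For $y\in Z$, put
$$G_y(x,r)=\sum_iF_{y_i}(x-r_i)-k.$$

Choose a model $W$ of $L$ as in Proposition 4.6, now with a dominant map $W\to Z$ and with the $n$ commuting vector fields $\partial_{r_i}$. Take an integral manifold through a point above $y$, and shift $b$ and $r$ to vanish at that point. Along it, the $i$-th initial datum follows its flow for time $b-r_i$, and the tower relations persist. So, for $y$ in a dense subset of $Z$, the equation $G_y(x,r)=0$ has a holomorphic root $x(r)$ that lies in a tower and satisfies $x(0)=0$.

**A fivefold root.** Define $Z_1$ and $Z_2$ like $Z$, using the indices $i\le6$ and $i\ge7$ and keeping each partial sum of $F(t_i)$ fixed. They are irreducible, and $Z_1\times Z_2\subset Z$.

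By (a), the derivatives of orders one to four of the two partial sums give dominant maps $Z_1\to\mathbb C^4$ and $Z_2\to\mathbb C^4$. The first spanning condition in (a) holds on a nonempty Zariski open subset of $Z_1$. Choosing opposite generic values in the two images, we get $y\in Z$ that satisfies this spanning condition and has $G_y(x,0)=O(x^5)$.

The fifth derivative can be made nonzero. For $N\ge6$, condition (b) makes the map $Z_1\to\mathbb C^5$ dominant, and we argue as in Step 2 of Proposition 4.7. For $N=5$, the fifth derivative equals $\sum_ic(t_i)-P(0)k$, which is nonzero by (c).

By Weierstrass preparation, $G_y$ is a unit times
$$x^5+a_4(r)x^4+\dots+a_0(r),\qquad a(0)=0.$$
Since $\partial_{r_i}G_y(x,0)=-F_{y_i}'(x)$, the spanning condition makes $r\mapsto a(r)$ a submersion at $0$.

Preparation depends holomorphically on $y$. So, for all nearby $y$, the map $a$ sends an open part of a fixed five-dimensional slice, containing $r=0$, biholomorphically onto a fixed neighbourhood of $0\in\mathbb C^5$. Loops in that neighbourhood permute the five roots by the full group $S_5$.

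Choose such a $y$ in the dense subset found above, and move the base point slightly off the discriminant. Every derived subgroup of $S_5$ contains the transitive group $A_5$. So, for every $\ell$, some $\ell$-fold commutator moves the root $x(r)$. This contradicts Lemma 4.1.

For $n\ge25$, the soft sorted vector has the entry $b(r,12.5)$, which proves the last assertion. ∎
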